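# From Mutual Deception to the Pareto Frontier: Selfish Nash Seeking in Strongly Connected, Jointly Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-free Nash equilibrium seeking, a player who copies another's probing signal can move the equilibrium, sometimes to the benefit of both. We show that a mutual form of this mechanism can remove almost all of the inefficiency of a game. We consider $N$-player games with smooth, jointly convex costs and compact joint sublevel sets. Each player has a *lever*, which is one action coordinate whose externalities all have the same sign, and the levers form a strongly connected network. The other coordinates may have arbitrary externalities. Each player feeds its own cost into its lever through a fast integrator with leak $\varepsilon$, and runs a standard seeker on its own cost. Nobody knows a model, observes another player, or communicates. From any initial profile, under a suitable separation of time scales, play comes within $\mathcal O(\sqrt\varepsilon)$ of Pareto efficiency and stays there. Up to an arbitrarily small allowance, every player receives at least a fixed fraction of the available gain.

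The game induced by the integrators has Nash equilibria, and all of them are $\mathcal O(\varepsilon)$-efficient. Once the other players stop adapting at such an equilibrium, no deviation that respects their cost ceilings earns more than a vanishing total amount. Finally, for scalar actions and coercive total cost, we remove the sign condition. If strict convexity links the players in a strongly connected network, the exploration amplitude serves as a lever. With a small exploration bonus, the time-averaged costs then become nearly efficient.

## I. INTRODUCTION

When self-interested agents impose costs on one another, they tend to settle at an outcome that all of them would prefer to leave. Coase argued that bargaining removes this inefficiency [1]. Bargaining, however, relies on communication, transfers, and knowledge of the situation, and many learning agents have none of these. A standard example is the Nash equilibrium (NE) seeking algorithm of [2], in which player $i$ measures only its own cost $J_i$:

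$$x_i=u_i+a\sin(\omega_it),\qquad \dot u_i=-\frac{2k}{a}J_i(x)\sin(\omega_it).\tag{1}$$

Tang, Javed, Chen, Krstić, and Poveda [3] found a way for such players to influence one another. If player $j$ adds $\delta a\sin(\omega_it)$ to its action, then player $i$ descends along $\nabla_iJ_i+\delta\nabla_jJ_i$ instead of $\nabla_iJ_i$. Their deceiver tunes $\delta$ by integrating the gap between its cost and a reference. They prove local stability for references that are assumed attainable. For quadratic games, they give a sign condition under which a small deception also helps the victim, and they exhibit a duopoly in which mutual deception helps both firms. Later work treats stochastic probing [4], oligopolies [5], bandit learning [6], and games on manifolds [7].

These results raise a basic question: *if every player deceives, and every player chooses its reference selfishly, where does the game end up?* We answer it for a variant of the mechanism of [3], in which the integrator is fast and acts directly on one coordinate of the action. Player $i$ has action $w_i=(x_i,z_i)$, with $x_i$ scalar, and measures an increasing function $y_i$ of its own cost. It implements the following policies.

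*Regulation Policy:*

$$\sigma\dot x_i=y_i-r_i-a\sin(\omega_{i0}t)-\varepsilon x_i.\tag{2a}$$

*Exploration and Exploitation Policy:*

$$\dot r_i=-\frac{2k\varepsilon}{a}\,y_i\sin(\omega_{i0}t),\tag{2b}$$

$$z_{il}=u_{il}+a\sin(\omega_{il}t),\qquad \dot u_{il}=-\frac{2k}{a}\,y_i\sin(\omega_{il}t).\tag{2c}$$

Equations (2b)–(2c) are algorithm (1), applied to the reference $r_i$ and to the coordinates of $z_i$. The loop (2a) copies every probing signal into every player's action, although nobody knows another's frequency.

The contributions are as follows.

*(1)* For the convex games with levers described by Assumptions 1 and 2, we prove that suitably tuned dynamics (2) reach and remain near the Pareto frontier from any initial profile. Every player shares in the gain (Theorem 1). We also show that a reference is attainable exactly when it is strictly feasible (Lemma 1). Greed pushes the loops (2a) toward the edge of stability. There all the costs fluctuate along one common mode, so a player who reduces its own cost also reduces a weighted sum of all the costs.

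*(2)* Under the same assumptions, the induced game has Nash equilibria. They are all nearly efficient, and their limits as $\varepsilon\to0$ are weighted Nash bargaining solutions. They are nearly immune to further deception, provided the other players have stopped adapting and their cost ceilings are respected (Theorem 2).

*(3)* We obtain near-efficiency for convex games with scalar actions and externalities of arbitrary sign (Theorem 3). This needs a coercive total cost, a strongly connected network of strict convexity, and a small exploration bonus.

Efficient payoff-based learning has been studied in other settings. For finite games, the rule of Marden, Young, and Pao [8] makes the welfare maximizer stochastically stable. Its players follow a prescribed protocol of moods, in which discontent spreads through experimentation, and Section V uses a related idea. The fragility of efficient uncoupled learning in the presence of a deviant is studied in [9]. For continuous actions, the welfare seeker of [10] uses communication. The collusion results of [11] concern symmetric Cournot markets, and those of [12] concern duopolies with observed prices. We know of no earlier result in which selfish gradient seekers, observing only their own costs, reach the frontier of a general class of asymmetric $N$-player games.

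Several ingredients have precedents. Elliott and Golub [13] characterized efficiency under one-signed externalities by a Perron root. Competing payoff demands go back to Nash [14], and efficient commitments contingent on one's own payoff appear in [15]. Strategies that enforce relations between payoffs appear in [16]. Lemma 1 is in the spirit of target tracking in power control [17]. The alignment estimate and the Lyapunov analysis of Section III-D turn these ideas into a learning result.

Section II contains the preliminaries, and Section III proves the main result. Section IV studies equilibria, Section V treats arbitrary signs, and Section VI concludes.

## II. PRELIMINARIES

*1) Notation:* We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the vector of ones, and $\mathbf e_i$ for the coordinate vectors. Inequalities between vectors or matrices are entrywise, and $R_{i:}$ is row $i$ of $R$.

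*2) Metzler Matrices:* A square matrix is *Metzler* if its off-diagonal entries are nonnegative. It is *irreducible* if the digraph of its nonzero off-diagonal entries is strongly connected. We use two facts about a Metzler matrix $A$ [18, Chs. 2, 6].

- **(M1)** The following are equivalent: $A$ is Hurwitz; $Av<0$ for some $v\ge0$; $A$ is invertible and $-A^{-1}\ge0$.
- **(M2)** If $A$ is irreducible and $\psi^\top A=0$ for some nonzero $\psi\ge0$, then $\psi>0$ and the range of $A$ is $\psi^\perp$.

*3) Game Theory:* There are $N\ge2$ players. Player $i$ chooses $w_i=(x_i,z_i)\in\mathbb R\times\mathbb R^{\ell_i}$, where $\ell_i=0$ is allowed. The profile $w=(x,z)$ lies in an open convex set $\mathcal W$, and $J=(J_1,\dots,J_N)$ is the vector of costs.

**Assumption 1.** Each $J_i$ is $\mathcal C^2$ and convex on $\mathcal W$. For every $b\in\mathbb R^N$, the set $\{w\in\mathcal W:J(w)\le b\}$ is compact. □

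**Assumption 2.** For every $w\in\mathcal W$, the matrix $H(w)$ with entries $\partial J_i/\partial x_j$ is Metzler and irreducible. □

Thus raising the *lever* $x_j$ never helps another player. No sign condition is placed on the effects of $z$, and the game need not be monotone or have an NE.

We measure the *inefficiency* of a profile by the largest gain that all players could obtain at once:

$$\mathcal E(w)=\max_{w'\in\mathcal W}\ \min_{i\in[N]}\big(J_i(w)-J_i(w')\big).\tag{3}$$

This function is continuous and nonnegative. If $\mathcal E(w)=0$, separation of convex sets shows that $w$ minimizes $\theta^\top J$ for some probability vector $\theta$. Then $\theta^\top H(w)=0$, so $\theta>0$ by (M2). Hence $\mathcal P=\{\mathcal E=0\}$ is exactly the set of Pareto optimal profiles.

At an NE the diagonal of $H$ vanishes, so $H\mathbf 1>0$ and lowering all the levers helps everyone. Every NE is therefore inefficient.

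## III. EFFICIENT NASH SEEKING IN GAMES WITH LEVERS

Assumptions 1 and 2 are in force throughout Sections III and IV.

### A. Nash Seeking with Mutually Deceptive Players

Let $w^0=(x^0,z^0)\in\mathcal W$ be the initial profile, for instance an NE. Each player measures its lever from its initial value, so $x^0=0$. For an *allowance* $\eta\in(0,1]$, player $i$ adopts the *cost ceiling* $J_i(w^0)+\eta$. Its surplus and its logarithmic cost are

$$G_i(w)=J_i(w^0)+\eta-J_i(w),\qquad L_i(w)=\log\frac{\eta}{G_i(w)}.\tag{4}$$

Each $L_i$ is convex on $\mathcal W_\eta=\{w\in\mathcal W:G_j(w)>0\ \forall j\}$. The players run (2) with

$$y_i(t)=L_i(w(t))+e_i(t),\qquad x(0)=0,\quad r(0)=\mathbf 1,\quad u(0)=z^0,$$

where $e$ is a measurement error. The gain $k>0$ is arbitrary and fixed.

**Assumption 3.** $\omega_{il}=\omega\bar\omega_{il}$, where the $\bar\omega_{il}$, $i\in[N]$, $0\le l\le\ell_i$, are distinct positive rationals. □

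The compact set $\mathcal S=\{J\le J(w^0)+\mathbf 1\}$ contains $\mathcal W_\eta$. We always take $\varepsilon\le1$ so small that $\varepsilon|x|_\infty\le1$ on $\mathcal S$. Unless stated otherwise, the constants $C,C_0,C_1$ and those in $\mathcal O(\cdot)$ depend only on $J$, $w^0$, and $\eta$.

### B. Attainable References and the Deceptive Game

Let $F(w)=L(w)-\varepsilon x$. Each set $\{F\le b\}$ is compact, because it is closed in the compact set $\{L\le b+\mathbf 1\}$. With $G=\operatorname{diag}(G_i)$, the matrix

$$A=D_xF=G^{-1}H-\varepsilon I$$

is Metzler and irreducible. Call $p=(r,u)$ *attainable* if $F(x,u)=r$ has a solution $x$ at which $A$ is Hurwitz. Define the open convex set

$$\Omega=\{(r,u):F(x,u)<r\text{ for some }x\}.$$

**Lemma 1.** A point $p$ is attainable if and only if $p\in\Omega$. The corresponding solution $X(p)$ is unique, and its components are convex and $\mathcal C^2$ on $\Omega$. Every solution of $\dot x=F(x,u)-r$ with $F(x(0),u)<r$ stays in $\{F\le r\}$ and converges to $X(p)$. □

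**Proof:** Suppose that $F(x,u)=r$ and that $A=A(x,u)$ is Hurwitz. Moving $x$ slightly along a vector $v$ with $Av<0$ shows that $p\in\Omega$. If $F(x',u)\le r$, convexity gives $A(x'-x)\le0$, so $x'\ge x$ by (M1). Thus $x$ is the least element of $\{x':F(x',u)\le r\}$, and it is unique.

Conversely, let $F(x(0),u)<r$. The velocity satisfies $\ddot x=A(x,u)\dot x$ with $A$ Metzler, so $\dot x\le0$ for all time. Hence $x$ decreases within a compact set, and it converges to some $\bar x$ with $F(\bar x,u)=r$. The vector $v=x(0)-\bar x\ge0$ satisfies

$$A(\bar x,u)v\le F(x(0),u)-r<0,$$

so $A(\bar x,u)$ is Hurwitz.

Smoothness follows from the implicit function theorem and uniqueness. A convex combination of $X(p)$ and $X(p')$ satisfies $F\le r$ at the same combination of $p$ and $p'$. It therefore dominates the least element there, which proves convexity. ■

Once the levers have settled, the players face the *deceptive game* on $\Omega$. In this game, player $i$ chooses $p_i=(r_i,u_i)$ and has the convex cost

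$$\tilde J_i(p)=L_i(X(p),u)=r_i+\varepsilon X_i(p).$$

From now on, functions of $w$ without an argument are evaluated at $w=(X(p),u)$. Implicit differentiation gives

$$R:=(\varepsilon G-H)^{-1}\ge0,\qquad D_rX=-RG,\qquad D_uX=R\,D_zJ.\tag{5}$$

Gradient play in the deceptive game, with the gains of (2), is $\dot p=k\varepsilon f(p)$, where

$$f_{r_i}=-1+\varepsilon G_iR_{ii},\qquad f_{u_i}=-\sum_jR_{ij}\nabla_{z_i}J_j.\tag{6}$$

**Remark 1.** Suppose that the actions are scalar, and let $\mu$ be the vector of probing signals. Then $X(r+a\mu)=X(r)-aRG\mu+o(a)$. Player $j$ thus reproduces the probe of player $i$ with relative amplitude $\delta_{ji}=R_{ji}/R_{ii}$. Since $HR=\varepsilon GR-I$,

$$f_{r_i}=R_{ii}\Big(\nabla_iJ_i+\sum_{j\ne i}\delta_{ji}\nabla_jJ_i\Big).\tag{7}$$

The bracket is the deceptive pseudogradient of [3], with one gain for each ordered pair of players. Here the gains are generated by feedback. The levers also respond to slow changes as they do to probes, so the belief induced in each player is correct while the other references are fixed. □

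### C. Illustrative Examples

**Example 1 (Price Competition).** Let $N$ firms have prices $\pi$, marginal costs $\pi^c$, and sales $s(\pi)=s^0-B\pi$, where $-B$ is Metzler, irreducible, and Hurwitz. Assume that $\mathcal W=\{\pi>\pi^c,\ s(\pi)>0\}$ is nonempty. It is bounded, since $\pi\le B^{-1}s^0$ on it. The costs $J_i=-\log\big((\pi_i-\pi_i^c)s_i(\pi)\big)$ satisfy Assumptions 1 and 2, with price cuts as levers. Theorem 1 will show that any number of such firms can learn to collude from their own profits alone. The duopoly of [3] is excluded, because its fixed total demand makes profits unbounded. □

**Example 2 (Pollution).** Let $J_1=\frac12x_1^2+x_2$ and $J_2=\frac12x_2^2+x_1$. The NE is $w^0=0$, and the symmetric efficient profile is $x=-\mathbf 1$. At $x=-b\mathbf 1$ we have $G_i=\eta+b-b^2/2$, and $f=0$ reduces to $b(b+\varepsilon G_i)=1$. This equation has a root $b\in(0,1)$, at which $A$ is Hurwitz and $1-b$ has exact order $\varepsilon$. The inefficiency falls from $\frac12$ at the NE to $\frac12(1-b)^2$. □

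### D. Analysis of the Average Dynamics

We first show that the rows of $R$ are proportional up to a bounded error. When $R$ is large, this aligns the interests of the players.

**Lemma 2.** There is $\Gamma\ge1$, depending only on $J$ and $w^0$, with the following property. For every $p\in\Omega$ there are $\lambda_i\in[\Gamma^{-1},\Gamma]$ such that, for all indices,

$$\Gamma^{-1}\le R_{ij}\le\Gamma R_{i'j'},\qquad 0\le R_{ij}-\lambda_iR_{1j}\le\Gamma.\tag{8}$$

**Proof:** Choose $b>0$ so large that $P=I+(H-\varepsilon G)/b$ has diagonal entries at least $\frac12$ and all entries at most $2$. One $b$ works throughout $\mathcal S$, for all $\varepsilon,\eta\le1$. Let $H^{\rm off}$ be the off-diagonal part of $H$. The matrix $(\frac12I+H^{\rm off}/b)^N$ is positive and continuous on $\mathcal S$. Hence all entries of $P^N$ are at least some fixed $\alpha>0$.

We have $0\le PR=RP=R-I/b$. It follows that $R\ge I/b$ and

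$$R\ge P^NRP^N\ge\alpha^2(\mathbf 1^\top R\mathbf 1)\,\mathbf 1\mathbf 1^\top.$$

This proves the first part of (8).

Let $\lambda_i=\min_jR_{ij}/R_{1j}\in[\alpha^2,\alpha^{-2}]$. The row vector $\zeta=R_{i:}-\lambda_iR_{1:}$ is nonnegative and has a zero entry. Moreover,

$$\zeta P=\zeta-(\mathbf e_i-\lambda_i\mathbf e_1)^\top/b\le\zeta+\mathbf 1^\top/(\alpha^2b).$$

Iterating gives $\zeta P^N\le\zeta+b'\mathbf 1^\top$, where $b'$ depends only on $\alpha$, $b$, and $N$. At the zero entry of $\zeta$, this yields $\alpha\sum_j\zeta_j\le b'$. ■

Define the loop gain $m$, the welfare weights $\theta$, and the welfare gradient $g$ by

$$m=\sum_jR_{1j},\qquad\theta_j=\frac{R_{1j}}m,\qquad g=\sum_j\theta_j\nabla_zJ_j.$$

Let $g_i$ be the block of $g$ that belongs to $z_i$. Lemma 2 gives $\theta_j\ge1/(N\Gamma)$ and $m/(N\Gamma)\le R_{ii}\le\Gamma m$. Together with (5) and (6), it also gives

$$f_{u_i}=-\lambda_im\,g_i+\mathcal O(1),\qquad\theta^\top(H-\varepsilon G)=-\mathbf e_1^\top/m.\tag{9}$$

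Let $\gamma=|\sum_j\theta_j\nabla J_j|$, and let $D$ be the diameter of $\mathcal S$. By (9) and convexity,

$$\gamma\le|g|+C\varepsilon+\frac1m,\qquad \sum_j\theta_jG_j(w')\le\sum_j\theta_jG_j(w)+D\gamma\quad\forall w'\in\mathcal S.\tag{10}$$

The remaining gain at a reference $r$ is measured by

$$\rho(r)=\max_{w'\in\mathcal W_\eta}\min_i\big(r_i-L_i(w')\big).$$

This function is concave and satisfies $\rho(r+b)\le\rho(r)+\max_ib_i$. We study (6) through three functions:

$$V(p)=\rho(r)+\varepsilon X_1(p),\qquad \operatorname{osc}(p)=\max_{i,j}(r_i-r_j),\qquad h(p)=\sup_x\min_i\big(r_i-F_i(x,u)\big).$$

They measure inefficiency, inequality, and the margin of attainability. Let $\mathcal U$ be the projection of $\mathcal W_\eta$ on the $z$ coordinates. Then $h$ is finite and concave on the open set $\mathbb R^N\times\mathcal U$, and $\Omega=\{h>0\}$. All three functions are locally Lipschitz and directionally differentiable. A prime on a function denotes its one-sided derivative in the direction $f(p)$.

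For $M>0$, let $\mathcal B_M=\{p\in\Omega:V\le M,\ \operatorname{osc}\le M\}$. Since $L(w^0)=0$, on this set we have $\min_ir_i\le\rho(r)\le M+1$. Thus $(X(p),u)$ lies in the compact set $\{F\le(2M+1)\mathbf 1\}$. In particular, the $G_i$ are bounded away from zero on $\mathcal B_M$, and $\mathcal B_M$ has compact closure in the domain of $h$.

**Lemma 3.** Let $\Lambda=2+\log(2\Gamma)$. There are $C_1,\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*)$:

(a) $V'\le-\frac12$ wherever $V\ge C_1\sqrt\varepsilon$.

(b) $\operatorname{osc}'\le-\varepsilon\min_jG_j/(2\Gamma)$ wherever $\operatorname{osc}\ge\Lambda$.

(c) For every $M$ there is $h_M>0$, which may depend on $\varepsilon$, such that $h'\ge1$ on $\mathcal B_M\cap\{h\le h_M\}$. □

**Proof:** (a) We have $\rho'\le\max_if_{r_i}\le-1+C\varepsilon m$. Next, use (5), (9), the bound $f_{r_j}\ge-1$, and the boundedness of $g$:

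$$X_1'=-\sum_jR_{1j}G_jf_{r_j}+m\,g^\top f_u\le Cm-\frac{m^2|g|^2}{\Gamma}.$$

Therefore

$$V'\le-1+C_0\varepsilon m-\frac{\varepsilon m^2|g|^2}{\Gamma}.\tag{11}$$

Suppose that $V'>-\frac12$. Then (11) gives $1/m<2C_0\varepsilon$ and $|g|^2<C_0\Gamma/m$. By (10), $\gamma\le C\sqrt\varepsilon$.

For small $\varepsilon$, taking $w'=w^0$ in (10) shows that $\sum_j\theta_jG_j(w)\ge\eta/2$. For every $w'\in\mathcal W_\eta$, (10) then gives

$$\min_i\frac{G_i(w')}{G_i(w)}\le1+\frac{2D\gamma}{\eta}.$$

Hence $\rho(L(w))\le2D\gamma/\eta$. Since $r=L(w)-\varepsilon X$, we obtain $V<C_1\sqrt\varepsilon$ for a suitable $C_1$.

(b) We have $G_i=\eta\exp(-r_i-\varepsilon X_i)$ and $|\varepsilon X_i|\le1$. If $r_i-r_j\ge\Lambda$, then $G_i\le G_j/(2\Gamma)$, so $G_iR_{ii}\le\frac12G_jR_{jj}$. Thus

$$f_{r_i}-f_{r_j}\le-\frac\varepsilon2G_jR_{jj}\le-\frac{\varepsilon G_j}{2\Gamma}.$$

Apply this to the pairs that attain $\operatorname{osc}$.

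(c) Suppose instead that there are $p_n\in\mathcal B_M$ with $h(p_n)\to0$ and $h'(p_n)<1$. Passing to a subsequence, let $p_n\to\bar p=(\bar r,\bar u)$ and $(X(p_n),u_n)\to\bar w=(\bar x,\bar u)\in\mathcal W_\eta$. Then $F(\bar w)=\bar r$ and $h(\bar p)=0$.

We must have $m_n\to\infty$. Otherwise a subsequence of $R_n$ would converge to a nonnegative inverse of $\varepsilon G-H$ at $\bar w$. By (M1) and Lemma 1, this would give $\bar p\in\Omega$.

Pass to a further subsequence along which $\theta$ and $\lambda$ converge and $f(p_n)/m_n\to b=(b_r,b_u)$. By (6) and (9), the limits satisfy

$$b_r>0,\qquad b_{u_i}=-\lambda_ig_i,\qquad\psi^\top A(\bar w)=0,\quad\text{where }\psi=G\theta>0.$$

Since $\psi^\top D_zF=g^\top$, we obtain

$$\psi^\top(b_r-D_zF\,b_u)=\psi^\top b_r+\sum_i\lambda_i|g_i|^2>0.$$

By (M2), there is $v$ such that $b_r-D_zF\,b_u-Av$ is a positive multiple of $\mathbf 1$. For some small $\tau>0$, it follows that

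$$F(\bar x+\tau v,\bar u+\tau b_u)<\bar r+\tau b_r,$$

so $h(\bar p+\tau b)>0$. Concavity of $h$ now gives

$$\frac{h'(p_n)}{m_n}\ge\frac{h\big(p_n+\tau f(p_n)/m_n\big)-h(p_n)}{\tau}\longrightarrow\frac{h(\bar p+\tau b)}\tau>0.$$

Thus $h'(p_n)\to\infty$, a contradiction. ■

Part (c) says that selfish players never demand so much that the loops lose stability. Near the boundary of $\Omega$, a further demand hurts the player who makes it. From now on we also require $C_1\sqrt{\varepsilon^*}\le\Lambda$.

**Proposition 1.** Let $\varepsilon\in(0,\varepsilon^*)$ and $p^0\in\Omega$. There are a compact set $\mathcal K\subset\Omega$ and $\kappa>0$ such that every solution of

$$\frac{dp}{d\tau}=f(p)+\Delta(\tau),\qquad|\Delta|\le\kappa,\quad|p(0)-p^0|\le\kappa,$$

stays in $\mathcal K$ and satisfies

$$V(p(\tau))\le\max\Big\{V(p(0))-\frac\tau4,\ C_1\sqrt\varepsilon\Big\},\qquad\operatorname{osc}(p(\tau))\le\max\{\operatorname{osc}(p(0)),\Lambda\}.\tag{12}$$

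Moreover, all solutions with $\Delta=0$ eventually remain in one compact subset of $\Omega$. □

**Proof:** Choose $M>\max\{V(p^0),\operatorname{osc}(p^0),\Lambda\}$ and $0<h_0<\min\{h(p^0),h_M\}$. The set $\mathcal K=\mathcal B_M\cap\{h\ge h_0\}$ is compact and contains $p^0$ in its interior. The three functions are Lipschitz near $\mathcal K$. For small $\kappa$, Lemma 3 therefore gives the following for almost all times while $p\in\mathcal K$:

- $dV/d\tau\le-\frac14$ when $V\ge C_1\sqrt\varepsilon$;
- $d\operatorname{osc}/d\tau\le-\kappa$ when $\operatorname{osc}\ge\Lambda$;
- $dh/d\tau\ge\frac12$ when $h\le h_M$.

These bounds imply (12) and $h\ge\min\{h(p(0)),h_M\}$. The inequalities defining $\mathcal K$ stay strict, so $p$ never leaves $\mathcal K$.

If $\Delta=0$, the first two bounds show that $p$ eventually remains in $\mathcal B_\Lambda$. By Lemma 3(c), it then eventually remains in $\mathcal B_\Lambda\cap\{h\ge h_\Lambda\}$. ■

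### E. Main Result: Efficient and Benevolent Deception

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $w^0\in\mathcal W$. There is $c>0$, depending only on $J$ and $w^0$, such that for every $\eta\in(0,1]$ there are $C,\varepsilon^*>0$ with the following property.

For each $\varepsilon\in(0,\varepsilon^*)$ there is $a^*>0$, for each $a\in(0,a^*)$ there is $\omega^*$, and for each $\omega>\omega^*$ there is $\sigma^*>0$, such that (a)–(c) hold whenever $\sigma\in(0,\sigma^*)$ and $e$ is measurable with $|e(t)|\le\sigma^*$. Here

$$T=\frac4{k\varepsilon}\Big(2+\log\Big(1+\frac{\mathcal E(w^0)}\eta\Big)\Big).$$

(a) *Safety.* The solution of (2), initialized as in Section III-A, exists for all $t\ge0$. The profile $w(t)$ stays in a compact subset of $\mathcal W_\eta$ that does not depend on $e$. In particular, $J_i(w(t))<J_i(w^0)+\eta$ for all $i$.

(b) *Efficiency.* For all $t\ge T$, we have $\mathcal E(w(t))\le C\sqrt\varepsilon$.

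(c) *Benevolence.* For all $t\ge T$ and all $i$, we have $J_i(w(t))\le J_i(w^0)+\eta-c\,\mathcal E(w^0)$. □

**Proof:** Apply Proposition 1 at $p^0=(\mathbf 1,z^0)$, which lies in $\Omega$ because $F(w^0)=0$. Decrease $\kappa$ so that the closed $3\kappa$-neighborhood $\mathcal K_1$ of $\mathcal K$ lies in $\Omega$. Decrease it further so that $V\le V(p^0)+\frac12$ and $\operatorname{osc}\le\Lambda$ within distance $\kappa$ of $p^0$. Define the compact set

$$\mathcal Z=\Big\{w:F(w)\le\big(1+\max_{\mathcal K_1}|r|_\infty\big)\mathbf 1\Big\}.$$

Let $\mu(\omega t)$ be the vector of all probing signals, and take $a$ so small that $a|\mu|\le\kappa$. With $q=(q_r,q_u)=p+a\mu(\omega t)$, we have $z=q_u$ and

$$\sigma\dot x=F(x,q_u)-q_r+e.$$

Let $t_1$ be the first time at which $\operatorname{dist}(p,\mathcal K)=\kappa$ or $w$ reaches the boundary of $\mathcal Z$. Take $\sigma^*\le1$. Before $t_1$, we have $q\in\mathcal K_1$, and $|\dot p|$ is bounded independently of $\omega$ and $\sigma$. Hence $|\dot q|$ is bounded independently of $\sigma$. In Steps 1 and 2, constants may also depend on $\varepsilon$, $k$, and the $\bar\omega_{il}$. Subscripts show any further dependence.

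*Step 1: the levers track $X(q)$.* Let $\xi=x-X(q)$, and fix $a$, $\omega$, and $\nu>0$. We claim that, for small $\sigma^*$, there is $t_0<\min\{\nu,t_1\}$ such that $|p(t_0)-p^0|\le\nu$ and $|\xi|\le\nu$ on $[t_0,t_1)$.

The matrix $A_q=A(X(q),q_u)$ is Hurwitz and $\mathcal C^1$ in $q$. Let $\Pi(q)$ solve $A_q^\top\Pi+\Pi A_q=-I$. It is $\mathcal C^1$ and uniformly positive definite on $\mathcal K_1$. We have

$$\sigma\dot\xi=A_q\xi+\mathcal O(|\xi|^2)+\mathcal O_{a,\omega}(\sigma^*).$$

For small $|\xi|$ and $\sigma^*$, it follows that

$$\sigma\frac d{dt}\big(\xi^\top\Pi(q)\xi\big)\le-\frac12|\xi|^2+\mathcal O_{a,\omega}(\sigma^*)\,|\xi|.$$

Choose a small level $\nu'>0$ such that $\xi^\top\Pi\xi\le\nu'$ implies $|\xi|\le\nu$. For small $\sigma^*$, this sublevel set is invariant until $t_1$.

In the time $t/\sigma$, the solution with $q\equiv p^0$ and $e\equiv0$ stays in the interior of $\mathcal Z$ and converges to $X(p^0)$, by Lemma 1. It therefore enters the interior of the sublevel set at some fixed time $T_0$. By continuous dependence, so does the true solution when $\sigma^*$ is small. The claim follows with $t_0=\sigma T_0$.

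*Step 2: averaging.* On $[t_0,t_1)$ we have $y_i=\tilde J_i(q)+\mathcal O(\nu+\sigma^*)$. Thus

$$\dot p=\phi(p,\omega t)+\mathcal O_a(\nu+\sigma^*),$$

where $\phi$ is the vector field of (2b)–(2c) with $\tilde J_i(p+a\mu)$ in place of $y_i$. By Assumption 3, $\phi$ is periodic in its second argument, $\mu$ has mean zero, and $\mu\mu^\top$ has mean $I/2$. Since $\tilde J_i$ is $\mathcal C^2$, the mean of $\phi$ is $\bar\phi=k\varepsilon f+\mathcal O(a)$.

As in standard averaging [19, Ch. 10], define

$$\hat p=p-\frac1\omega\int_0^{\omega t}\big(\phi(p,s)-\bar\phi(p)\big)\,ds.$$

The integral and its derivative in $p$ are bounded. Hence $\hat p-p=\mathcal O_a(1/\omega)$ and

$$\dot{\hat p}=k\varepsilon f(\hat p)+\mathcal O(a)+\mathcal O_a(1/\omega+\nu+\sigma^*).$$

Choose $a$, $\omega$, $\nu$, and $\sigma^*$ in this order. We can make the last perturbation at most $k\varepsilon\kappa$, and ensure that $|\hat p(t_0)-p^0|\le\kappa$. We can also ensure that, on $[t_0,t_1)$,

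$$|\hat p-p|\le\frac\kappa2,\qquad|F(w)-q_r|_\infty\le\frac12,\qquad|L(w)-\tilde J(\hat p)|_\infty\le\varepsilon.$$

Proposition 1, with $\tau=k\varepsilon(t-t_0)$, gives $\hat p\in\mathcal K$. Neither event defining $t_1$ can then occur. Thus $t_1=\infty$, which proves (a).

*Step 3: efficiency and benevolence.* Lemma 1 gives $X(p^0)\le0$, so

$$V(p^0)\le\rho(\mathbf 1)=1+\log\big(1+\mathcal E(w^0)/\eta\big).$$

We may assume that $k\varepsilon t_0\le2$. Then (12) gives $V(\hat p)\le C_1\sqrt\varepsilon$ and $\operatorname{osc}(\hat p)\le\Lambda$ for $t\ge T$. Since $L(w)=\hat r+\mathcal O(\varepsilon)$, we obtain $\rho(L(w))\le C\sqrt\varepsilon$. In other words,

$$\min_j\frac{G_j(w')}{G_j(w(t))}\le\exp(C\sqrt\varepsilon)\qquad\forall w'\in\mathcal W_\eta,\ t\ge T.\tag{13}$$

Take for $w'$ a maximizer in the definition of $\mathcal E(w(t))$. It lies in $\mathcal W_\eta$, and the $G_j$ are bounded, so (b) follows.

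Next take a maximizer for $\mathcal E(w^0)$. For small $\varepsilon^*$, (13) gives $\max_jG_j(w(t))\ge\mathcal E(w^0)/2$. We also have $|L(w)-\hat r|_\infty\le2$, so $L_i(w)-L_j(w)\le\Lambda+4$ for all $i,j$. Hence (c) holds with $c=\frac12\exp(-\Lambda-4)$, which depends only on $\Gamma$. ■

**Remark 2.** Since $\mathcal S$ is compact, (b) places $w(t)$ in any prescribed neighborhood of $\mathcal P$ when $\varepsilon$ is small. If $w^0$ is an NE and $\eta<c\,\mathcal E(w^0)$, then every player ends up strictly better off than at that NE. We do not claim convergence to a single point. As in [2], [3], the thresholds on the parameters depend on the game. □

## IV. DECEPTIVE NASH EQUILIBRIA: BARGAINING AND IMMUNITY

An NE of the deceptive game is a point of $\Omega$ at which no player can lower $\tilde J_i$ by a unilateral change within $\Omega$. By convexity, these points are exactly the zeros of $f$.

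**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and fix $w^0$ and $\eta$. For all sufficiently small $\varepsilon$, the deceptive game has an NE. Every NE $p^*$, with $w^*=(X(p^*),u^*)$, has the following properties.

(a) *Efficiency.* $\mathcal E(w^*)\le C\varepsilon$. If $\sum_iJ_i$ is strongly convex on $\mathcal S$, then $\mathcal E(w^*)\le C\varepsilon^2$.

(b) *Bargaining.* Every limit point $\bar w$ of such profiles as $\varepsilon\to0$ maximizes the weighted Nash product $\prod_iG_i^{1/v_i}$ on $\mathcal W_\eta$, for a vector $v>0$ with $H(\bar w)v=0$.

(c) *Immunity.* Let every player $j\ne i$ hold $z_j=u_j^*$ and run $\sigma\dot x_j=F_j(w)-r_j^*$ from $x_j(0)=x_j^*$. Let player $i$ use any measurable action such that $w(t)\in\mathcal W$ and $G_j(w(t))>0$ for all $j\ne i$ and $t\in[0,\bar t\,]$. Then

$$\int_0^{\bar t}\big(J_i(w^*)-J_i(w(t))\big)\,dt\le C\sigma,\tag{14}$$

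however large $\bar t$ is. □

**Proof:** A continuous semiflow on a Euclidean space has an equilibrium if all of its trajectories eventually remain in one compact set [20, Sec. 3.4]. The open convex set $\Omega$ is homeomorphic to a Euclidean space, and $f$ is $\mathcal C^1$. Proposition 1 therefore gives a zero of $f$.

(a) At such a zero, $\varepsilon G_iR_{ii}=1$ for all $i$. Thus $1/m\le C\varepsilon$, and (9) gives $|g|\le C\varepsilon$. By (10), $\gamma\le C\varepsilon$ and

$$\mathcal E(w^*)\le\max_{w'\in\mathcal S}\theta^\top\big(J(w^*)-J(w')\big)\le D\gamma.$$

If $\sum_iJ_i$ is strongly convex, then so is $\theta^\top J$, with a uniform modulus because $\theta_j\ge1/(N\Gamma)$. The maximum is then at most $C\gamma^2$.

(b) We have $G_i/G_j=R_{jj}/R_{ii}\le\Gamma$. Also $\sum_j\theta_jG_j\ge\eta/2$ for small $\varepsilon$, by (10). Hence the $G_i$ and $\varepsilon m$ are bounded above and away from zero. By Lemma 2, along a subsequence $\varepsilon R\to v\theta^\top$, where $v_i=\lim\varepsilon m\lambda_i>0$.

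Passing to the limit in $(\varepsilon G-H)\varepsilon R=\varepsilon I$ gives $H(\bar w)v=0$. Passing to the limit in $\varepsilon G_iR_{ii}=1$ gives $\theta_i=1/(v_iG_i(\bar w))$. Since $\gamma\to0$,

$$\sum_i\frac{\nabla J_i(\bar w)}{v_iG_i(\bar w)}=0.$$

Thus $\bar w$ maximizes the concave function $\sum_iv_i^{-1}\log G_i$.

(c) Let $c_j=R_{ij}G_j/R_{ii}$, evaluated at $p^*$, so that $0<c_j\le C$. The function

$$\Psi(w)=J_i(w)+\sum_{j\ne i}c_j\big(F_j(w)-r_j^*\big)$$

is convex on $\{w\in\mathcal W:G_j>0\ \forall j\ne i\}$. At $w^*$,

$$R_{ii}D_x\Psi=R_{i:}(H-\varepsilon G)+\varepsilon G_iR_{ii}\mathbf e_i^\top=0,\qquad R_{ii}\nabla_{z_i}\Psi=-f_{u_i}=0.$$

Hence $\Psi(w(t))\ge\Psi(w^*)=J_i(w^*)$, which means that

$$J_i(w^*)-J_i(w(t))\le\sigma\sum_{j\ne i}c_j\dot x_j(t).$$

Let $t'$ be the supremum of the times $t\le\bar t$ at which $J_i(w(t))\le J_i(w^*)$, with $t'=0$ if there are none. At those times $w(t)\in\mathcal S$. By continuity, $|x_j(t')-x_j^*|\le D$ for $j\ne i$. The integral over $[0,t']$ is therefore at most $C\sigma$, and the integrand is negative after $t'$. ■

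**Remark 3.** Example 2 shows that the order $\varepsilon^2$ in (a) is sharp. The deviator in (c) may know the game and all the signals. However, (c) does not cover a deviation that drives another player to its ceiling, where (4) is undefined. Nor does it prevent a patient player from biasing the outcome while the others are still adapting. □

## V. GAMES WITH EXTERNALITIES OF ARBITRARY SIGN

In many games one action helps some players and harms others, so it is not a lever. When costs are convex, however, fluctuations never help anyone. This suggests letting the integrator tune an exploration amplitude, as it does in [3].

Consider a game with scalar actions $\zeta_i\in\mathbb R$ and costs $\Phi_i$.

**Assumption 4.** Each $\Phi_i$ is $\mathcal C^2$ and convex on $\mathbb R^N$, and $\sum_i\Phi_i$ is radially unbounded. Draw an edge $j\to i$ if $\Phi_i$ is strictly convex in $\zeta_j$ for every fixed value of the other actions. The resulting digraph is strongly connected. □

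This holds, for example, in every quadratic game whose cost Hessians are positive definite.

Fix $\beta\in(0,1]$ and rationally independent numbers $\nu_1,\dots,\nu_N$. Player $i$ plays the action $\zeta_i$ and records the moving average $\hat\Phi_i$ given by

$$\zeta_i(t)=z_i(t)+\beta\exp(x_i(t))\sin(\varpi\nu_it),\qquad\hat\Phi_i(t)=\frac1{T_w}\int_{t-T_w}^t\Phi_i(\zeta(s))\,ds.\tag{15}$$

The players hold $(x,z)=(0,\zeta^0)$ on $[-T_w,0]$. They then run (2), initialized as before, with

$$y_i=\log\frac{\eta}{\hat\Phi_i(0)+\eta-\hat\Phi_i(t)+\beta x_i}.$$

Each player thus seeks to minimize its own average cost, less the exploration bonus $\beta x_i$.

**Theorem 3.** Suppose that Assumptions 3 and 4 hold. For every $\zeta^0\in\mathbb R^N$ and $\chi>0$, the parameters $\beta,\eta,\varepsilon,a,1/\omega,\sigma,T_w,1/\varpi$ can be chosen small, in this order, so that the solution exists for all time and:

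(a) $\hat\Phi_i(t)\le\Phi_i(\zeta^0)+\chi$ for all $i$ and all $t\ge0$.

(b) For all sufficiently large $t$, no $\zeta'\in\mathbb R^N$ satisfies $\Phi_i(\zeta')\le\hat\Phi_i(t)-\chi$ for all $i$. □

**Proof:** Let $\xi_1,\dots,\xi_N$ be the sines of independent uniform phases. With $s_j=\beta\exp(x_j)$, define

$$\bar\Phi_i(z,s)=\mathbb E\,\Phi_i(z_1+s_1\xi_1,\dots,z_N+s_N\xi_N),\qquad J_i(x,z)=\bar\Phi_i(z,s)-\beta x_i.\tag{16}$$

*Step 1: the game (16) has levers.* The function $\bar\Phi_i$ is $\mathcal C^2$ and jointly convex. For $s_j>0$,

$$\partial_{s_j}\bar\Phi_i=\mathbb E[\xi_j\,\partial_j\Phi_i]\ge0.$$

Indeed, $\xi_j$ is symmetric and independent of the other variables, and $\partial_j\Phi_i$ is nondecreasing in $\zeta_j$. The inequality is strict when $j\to i$ is an edge. Hence $J_i$ is convex in $(x,z)$, and Assumption 2 holds on $\mathbb R^{2N}$.

A radially unbounded convex function grows at least linearly. Also $\mathbb E|z_j+s_j\xi_j|\ge\max\{|z_j|,2s_j/\pi\}$. There are therefore $b_1,b_2>0$, independent of $\beta$, such that

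$$\sum_iJ_i\ge\sum_j\Big(b_1|z_j|+b_1s_j-\beta\log\frac{s_j}\beta\Big)-b_2.$$

The right side is radially unbounded in $(x,z)$, so Assumption 1 holds. Moreover, $\beta\log(s_j/\beta)\le1+\max\{0,\log s_j\}$. Taking $w^0=(0,\zeta^0)$, we conclude that $s_j\le\bar s$ on $\mathcal S$, where $\bar s$ does not depend on $\beta$.

*Step 2: consequences of Theorem 1.* Part (a) of that theorem gives

$$\bar\Phi_i(z,s)<\bar\Phi_i(\zeta^0,\beta\mathbf 1)+\eta+\beta\log(\bar s/\beta).$$

Choose $\beta<\chi/4$ and $\eta$ so that the right side is at most $\Phi_i(\zeta^0)+\chi/2$.

A point of $\mathcal P$ minimizes $\theta^\top J$ for some probability vector $\theta$. At that point $\nabla_z(\theta^\top\bar\Phi)=0$ and $s_j\partial_{s_j}(\theta^\top\bar\Phi)=\beta\theta_j$. Convexity in $(z,s)$ then gives, for every $\zeta'$,

$$\theta^\top\Phi(\zeta')=\theta^\top\bar\Phi(\zeta',0)\ge\theta^\top\bar\Phi(z,s)-\beta.$$

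By Theorem 1(b) and compactness, $w(t)$ is eventually as close as we wish to $\mathcal P\cap\mathcal S$ when $\varepsilon$ is small. For all large $t$ and every $\zeta'$, we thus have

$$\min_i\big(\bar\Phi_i(z(t),s(t))-\Phi_i(\zeta')\big)\le2\beta<\chi/2.$$

*Step 3: the measurements.* Let $e_i=y_i-L_i(w)$. As long as $|e|\le\sigma^*$, Theorem 1 applies. Then $w$ stays in a fixed compact subset of $\mathcal W_\eta$, and the state of (2) stays in a fixed compact set. Hence $w(t)$ has a Lipschitz constant independent of $T_w$ and $\varpi$. Replacing $w$ by its current value throughout the averaging window therefore changes $\hat\Phi_i$ by at most a constant times $T_w$.

By the Kronecker–Weyl theorem, the time averages of a continuous function along a linear flow on a torus with rationally independent frequencies converge to its mean. The convergence is uniform in the initial phase and over compact families of functions. Thus $|\hat\Phi_i-\bar\Phi_i|$ is uniformly as small as we wish when $T_w$ is small and $\varpi T_w$ is large.

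Make this difference at most $\chi/2$, and small enough that $|e|\le\sigma^*/2$. These bounds hold at $t=0$, and $e$ is continuous, so $|e|$ never reaches $\sigma^*$. Step 2 therefore applies for all time and gives (a) and (b). ■

## VI. CONCLUSION

In jointly convex games with strongly connected levers, one fast integrator per player makes selfish Nash seeking nearly Pareto efficient, and every player shares in the gain. The integrators produce the gradient distortion discovered in [3] without any privileged information. Under Assumption 4, the exploration amplitude supplies the lever when the game offers none. Open questions include convergence to a single point of the frontier, nonconvex costs, and the gain available to a patient player who manipulates the adaptation itself.

## REFERENCES

[1] R. H. Coase, "The problem of social cost," *J. Law Econ.*, vol. 3, 1960.

[2] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, no. 5, 2012.

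[3] M. Tang, U. Javed, X. Chen, M. Krstić, and J. I. Poveda, "Deception in Nash equilibrium seeking," arXiv:2407.05168, 2024.

[4] M. Tang, M. Krstić, and J. I. Poveda, "Stochastic real-time deception in Nash equilibrium seeking for games with quadratic payoffs," arXiv:2502.12337, 2025.

[5] M. Tang, M. Krstić, and J. I. Poveda, "Deception in oligopoly games via adaptive Nash seeking systems," arXiv:2505.24112, 2025.

[6] M. Tang, M. Abdelgalil, and J. I. Poveda, "The deceptive bandit problem: Exploratory coupling and the fragility of multi-agent learning," arXiv:2610.09120, 2026.

[7] M. Abdelgalil, M. Krstić, and J. I. Poveda, "Non-holonomic gradient play: Leafwise Nash equilibria, stability, and deception," arXiv:2609.38051, 2026.

[8] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, vol. 52, no. 5, 2014.

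[9] V. Shah and J. R. Marden, "On the fragility of efficiency: Uncoupled learning with a deviant," arXiv:2610.06548, 2026.

[10] A. Menon and J. S. Baras, "Collaborative extremum seeking for welfare optimization," in *Proc. 53rd IEEE Conf. Decision and Control*, 2014.

[11] S. Huck, H.-T. Normann, and J. Oechssler, "Through trial and error to collusion," *Int. Econ. Rev.*, vol. 45, no. 1, 2004.

[12] J. M. Meylahn and A. V. den Boer, "Learning to collude in a pricing duopoly," *Manuf. Service Oper. Manage.*, vol. 24, no. 5, 2022.

[13] M. Elliott and B. Golub, "A network approach to public goods," *J. Polit. Econ.*, vol. 127, no. 2, 2019.

[14] J. Nash, "Two-person cooperative games," *Econometrica*, vol. 21, no. 1, 1953.

[15] C. Fershtman, K. L. Judd, and E. Kalai, "Observable contracts: Strategic delegation and cooperation," *Int. Econ. Rev.*, vol. 32, no. 3, 1991.

[16] W. H. Press and F. J. Dyson, "Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent," *Proc. Natl. Acad. Sci.*, vol. 109, no. 26, 2012.

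[17] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[18] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[19] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[20] J. K. Hale, *Asymptotic Behavior of Dissipative Systems*. American Mathematical Society, 1988.
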